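# The asymptotically exact error of time stepping for Markovian lifts of superposed jump CIR processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long-memory environmental variables can be modeled by superposing jump Cox–Ingersoll–Ross processes. Computation requires a Markovian lift with finitely many factors, whose Feller indices $\nu_i$ vanish as the lift is refined. We determine the resulting pathwise error of a stationary lift at a fixed time. Consider methods that evaluate each Brownian motion at increasing, adaptively chosen times, $N$ times on average. As the lift converges and $N\to\infty$, their minimal mean square error equals an explicit weighted sum of the numbers $1/(2N^{\nu_i}-1)$, up to $o(1)$. For uniform grids in the critical regime, we also identify the limiting conditional law of the solution. For Gamma-distributed reversion speeds, we then optimize over all lifts. With covariance tolerance $\eta\to0$ and $N=\eta^{-\gamma}$, the minimal error converges to an explicit positive number for every $\gamma>0$. In contrast, a method that reads the Brownian motions backward achieves vanishing error with a number of evaluations polynomial in $\log(1/\eta)$.

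**Keywords**

long-memory processes; Markovian lifts; Cox–Ingersoll–Ross processes; strong approximation; lower bounds

## 1. Introduction

### 1.1 Problem background

A sum of independent mean-reverting processes with different speeds can have a slowly decaying autocorrelation [1]. Yoshioka and Yoshioka [2] used this principle to describe river water quality by a superposition of jump Cox–Ingersoll–Ross (CIR) processes, called the supJCIR process. They obtained its Orlicz risks from Hamilton–Jacobi–Bellman (HJB) equations for finite-dimensional lifts. Their Remark 5 motivates this approach by noting that common pathwise schemes converge very slowly for the parameters that lifts produce. It leaves open how far a better scheme or a better lift can remove this difficulty.

For one CIR process with a fixed Feller index $\nu<1/2$, the convergence orders are known. The minimal $L^1$ error from $N$ equidistant Brownian values has order $N^{-\nu}$ [3,4]. Li, Qiao and Zhang [5] obtained the order $N^{-\nu/(1-\nu)}$ for adaptive evaluations at increasing times, and $N^{-1}$ for unrestricted adaptive evaluations. The constants in these results depend on $\nu$.

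The closest earlier work is that of Tanaka [6]. His Proposition 3.4 gives, for evaluations at increasing times, a lower bound $c\nu N^{-\nu'}$ that is uniform in small $\nu$, with $\nu'$ slightly larger than $\nu$. He used it to find the leading term of the logarithmic cost for approximations of the Volterra square-root process as the target error tends to zero. Thus a cost exponential in $1/\nu$ is already known. However, bounds with unspecified constants do not determine the error when $N^\nu$ stays bounded. This is the regime that governs supJCIR lifts at polynomial cost.

### 1.2 Objective and contributions

Our objective is to solve this regime exactly for the value of a stationary lift at a fixed time.

- **Proposition 1** gives the minimal mean square error of time stepping, up to $o(1)$, along any convergent sequence of lifts with $N\to\infty$.
- **Proposition 2** gives the limiting conditional law of the solution given a uniform grid, when $N^{-\nu_i}$ has a nondegenerate limiting profile.
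- **Proposition 3** gives the exact limit of the error after optimization over all lifts, for the Gamma model of [2].
- **Proposition 4** shows that unrestricted adaptive methods achieve vanishing error at a cost polynomial in the number of factors.

Resampling unobserved Brownian bridges is an established technique [3,5,6]. The new step is to follow the maximum of $k$ resampled solutions. To leading order, its immigration rate is $k\nu$ below the mesh size and $\nu$ above it. This allows its law to be computed for every $k$.

**Section 2** specifies the model and the methods. **Section 3** states the results, **Section 4** evaluates them for the river data of [2], and **Section 5** concludes. The proofs are in the **Appendices**.

## 2. Stochastic model

### 2.1 One-dimensional model

For $0<\nu<1/2$ and a Brownian motion $W$, consider

$$dZ_s=(\nu-Z_s)\,ds+\sqrt{2Z_s}\,dW_s, \tag{1}$$

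with generator $\mathcal L=x\partial_x^2+(\nu-x)\partial_x$. Unless stated otherwise, $Z_0=0$. Put $\beta_s=1-e^{-s}$, and let $G_\alpha$ be a Gamma variable with shape $\alpha$ and scale 1. We use the following standard facts [7–9]. The constant $C$ does not depend on $\nu$.

**(F1)** $Z_s$ has the law of $\beta_sG_\nu$. For $s>0$, its density is therefore at most $C\nu x^{-1}e^{-x/(2\beta_s)}$. The stationary solution has the marginal law of $G_\nu$ and is reversible.

**(F2)** Solutions are pathwise unique. Under a common noise, they increase with the initial value, with an added nonnegative drift, and with added nonnegative jumps. The mean from $x$ is $xe^{-s}+\nu\beta_s$.

**(F3)** For $0<\alpha<1$, the solution of $dQ=\alpha\,ds+\sqrt{2Q}\,dW$ from $x$ hits zero at a time distributed as $x/G_{1-\alpha}$.

**(F4)** While $Z>0$,

$$d\sqrt Z=\frac{dW}{\sqrt2}-b(\sqrt Z)\,ds,\qquad b(x)=\frac{1-2\nu}{4x}+\frac x2 .$$

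### 2.2 The superposed model

Fix $a,\sigma,T>0$ and a Lévy measure $v$ on $(0,\infty)$ with $\int z^k\,v(dz)<\infty$ for all integers $k\ge1$. A *lift* is a finite family of positive pairs $(c_i,r_i)_{i\le n}$. As in [2], it defines

$$Y_t=\sum_{i=1}^nX^{(i)}_t,\qquad dX^{(i)}_t=(ac_i-r_iX_t^{(i)})\,dt+\sigma\sqrt{r_iX^{(i)}_t}\,dB^{(i)}_t+dL^{(i)}_t. \tag{2}$$

Here $B^{(i)}$ is a Brownian motion, $L^{(i)}$ is a pure-jump subordinator with Lévy measure $c_iv$, and $X^{(i)}_0$ has the stationary law. All of these are independent. We do not require $\sum c_i=1$.

Let the target reversion speeds have a probability density $g$ with $\int g(r)r^{-1}dr<\infty$. Set

$$\nu_i=\frac{2ac_i}{\sigma^2r_i},\qquad w(r)=\frac{2a}{\sigma^2}g(r),\qquad \rho_n=\sum_i\nu_i\delta_{r_i},\qquad \rho(dr)=w(r)\frac{dr}r,$$

and let $A$ be the total mass of $\rho$. The autocovariance of $Y$ is a fixed multiple of $\sum\nu_ie^{-r_it}$. We therefore define the *memory error* of a lift as

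$$\sup_{t\ge0}\Big|\int e^{-rt}(\rho_n-\rho)(dr)\Big|. \tag{3}$$

A sequence of lifts is *convergent* if (3) tends to zero. The continuity theorem for Laplace transforms then gives $\rho_n\to\rho$ weakly on $(0,\infty)$. Since $\rho$ has no atoms, $\max_i\nu_i\to0$.

The rescaled factor $\tilde Z_s=2\sigma^{-2}X^{(i)}_{s/r_i}$ solves (1) with $\nu=\nu_i$ and added jumps. Its horizon is $S=r_iT$. The jumps have Lévy measure $\nu\bar v$, where $\bar v$ does not depend on the lift.

### 2.3 Simulation methods

A *method* receives the initial values, the complete jump paths and an independent random seed free of charge. It then evaluates the $B^{(i)}$ one value at a time. The next factor, the next time in $[0,T]$, the decision to stop and the output $\widehat Y$ are arbitrary measurable functions of the available data.

A method is *forward* if the evaluation times of each factor increase. This includes Euler, Milstein and splitting schemes on any fixed grid, as well as step size controls that never sample inside an earlier step. Define

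$$e(N)=\inf\mathbb E(Y_T-\widehat Y)^2,$$

where the infimum is over forward methods that evaluate each $B^{(i)}$ at most $N$ times on average.

## 3. Minimal errors

### 3.1 Formula for a given lift

***Proposition 1.*** *Along any convergent sequence of lifts, and for any $N\to\infty$,*

$$e(N)=\frac{\sigma^4}{4}\sum_{i=1}^n\nu_i\,\frac{(1-e^{-r_iT})^2}{2N^{\nu_i}-1}+o(1). \tag{4}$$

*The conditional mean given the free data and the uniform grid with $2^{\lfloor\log_2N\rfloor}$ cells attains (4).*

The right-hand side does not involve the jumps, and step size control gains nothing at this order. If $\max_i\nu_i\log N\to0$, the error tends to

$$\mathcal V=\frac{\sigma^4}4\int(1-e^{-rT})^2\rho(dr).$$

This is the entire variance of the mass created by the source terms $ac_i$ during $[0,T]$.

To describe what the grid reveals about this mass, define for $0<u<1$ the finite measure

$$\mu_u(dp)=\alpha(1+\alpha)(1-p)^{\alpha-1}dp\quad(0<p<1),\qquad \alpha=\frac u{1-u}.$$

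***Proposition 2.*** *Along a convergent sequence of lifts, let $\mathcal G$ be generated by the free data and the Brownian values on the uniform grid with $N$ cells. Assume that $N^{-\nu_i}-u(r_i)\to0$ uniformly for $r_i$ in compact subsets of $(0,\infty)$, where $u:(0,\infty)\to(0,1)$ is continuous. Let $\Pi=\{(r_j,y_j,p_j)\}$ be a Poisson process with intensity*

$$\rho(dr)\,\frac{e^{-y/\beta_{rT}}}{y}\,dy\,\mu_{u(r)}(dp).$$

*Given $\Pi$, let $\xi_j$ be independent Bernoulli variables with means $p_j$. Then there are $\mathcal G$-measurable variables $\widehat Y$ such that*

$$\operatorname{Law}(Y_T-\widehat Y\mid\mathcal G)\ \longrightarrow\ \operatorname{Law}\Big(\frac{\sigma^2}2\sum_jy_j\xi_j\ \Big|\ \Pi\Big)$$

*in distribution, as random probability measures.*

In the limit, the observer knows a list of candidate contributions and their exact sizes, but only the probability that each is present.

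### 3.2 Lower bound over all lifts

A good quadrature needs few factors, and so keeps the $\nu_i$ large. The next result determines how much this can help.

***Proposition 3.*** *Let $g(r)\propto r^{\omega-1}e^{-r/\theta}$ with $\omega>1$ and $\theta>0$. For every $\gamma>0$,*

$$\lim_{\eta\to0}\ \inf e(\eta^{-\gamma})=\mathcal E(\gamma):=\frac{\sigma^4}4\int_0^\infty\frac{(1-e^{-rT})^2}{2e^{\pi^2\gamma w(r)}-1}\,\rho(dr)>0, \tag{5}$$

*where the infimum is over all lifts with memory error at most $\eta$. Lifts with $O(\log^2(1/\eta))$ geometrically spaced speeds attain the limit.*

Hence no choice of lifts and forward methods has vanishing pathwise error at a cost polynomial in $1/\eta$.

***Remark 1.*** Raising the exponent helps only slowly. For large $\gamma$, we have $1/(e\gamma)\le w\le1/\gamma$ on an interval of length about $\theta$ located at $r\sim\theta\log\gamma$. Thus $\mathcal E(\gamma)\ge c/(\gamma\log\gamma)$.

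### 3.3 Upper bound without time ordering

***Proposition 4.*** *Along any convergent sequence of lifts, there are methods, not forward, that evaluate each $B^{(i)}$ at most $n^{11}$ times and satisfy $\mathbb E(Y_T-\widehat Y)^2\to0$.*

For the lifts of Proposition 3, this cost is polynomial in $\log(1/\eta)$. That revisiting earlier times improves the order at fixed $\nu$ is due to [5]. Proposition 4 adds a polynomial dependence on $1/\nu$. We have not optimized the exponent.

***Remark 2.*** These results concern the solution driven by a given noise. They do not obstruct sampling from the law of $Y_T$.

## 4. Case study

Consider lifts with $\nu_i=A/n$ and speeds at the midpoint quantiles of $\rho/A$. By (4), for fixed $0<\delta<1$, the least $N$ with $e(N)\le\delta\mathcal V$ satisfies

$$\log N\sim\frac nA\log\frac{1+\delta}{2\delta}\qquad(n\to\infty). \tag{6}$$

In the Gamma model, $A=2a/(\sigma^2\theta(\omega-1))$. **Table 1** evaluates (6) for two models fitted to the Hii River in [2]. The entries are values of the leading term, not bounds for finite $n$.

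**Table 1.** Leading term of $\log_{10}N$ for $\delta=0.01$.

| Index | $(a,\sigma,\theta,\omega)$ | $A$ | $n=128$ | $n=256$ |
|---|---|---|---|---|
| Total nitrogen | (0.253, 0.276, 0.715, 1.62) | 15.0 | 15 | 29 |
| Sulfate | (0.403, 1.44, 0.163, 1.52) | 4.59 | 48 | 95 |

## 5. Conclusions

We determined the limiting error of forward simulation for supJCIR lifts and, in the Gamma model, its minimum over all lifts. For that model, neither step size control nor better quadrature removes the difficulty noted in [2] at polynomial cost. This supports the use of HJB equations there. Reading the noise backward does remove the difficulty. The rate of the remainder in (4) and the optimal exponent in Proposition 4 remain open.

## Appendix A. Resampled copies of one factor

Throughout this appendix, we work along a sequence with

$$\nu\to0,\qquad S\to S_\infty\in(0,\infty),\qquad h=S/J,\qquad h^\nu\to u\in(0,1),$$

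where $J$ is an integer. In particular, $h$ is eventually smaller than any power of $\nu$. Put

$$t_j=jh,\qquad \varepsilon=\nu^{1/10},\qquad K=\lceil\varepsilon^{-3}\rceil,\qquad I=[\varepsilon h,h/\varepsilon].$$

Fix $k$. Let $\bar W^1=W,\bar W^2,\dots,\bar W^k$ be Brownian motions with the same grid values and independent bridges in the cells $(t_j,t_{j+1})$. Let $\mathcal F_j$ be generated by these paths up to $t_j$ and a fixed independent $\sigma$-field. Write $\mathbb E_j=\mathbb E[\cdot\mid\mathcal F_j]$.

Some cells are *marked*. We assume that the mark of cell $j$ is $\mathcal F_j$-measurable, and that the expected number of marks is at most $\nu^3J$. Let $W^l$ follow the increments of $\bar W^l$ in unmarked cells and those of $W$ in marked cells. Given $\mathcal F_j$, each $W^l$ is Brownian on cell $j$. The solution $Z^l$ of (1) driven by $W^l$ thus satisfies (F1), which gives

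$$\begin{gathered}
\mathbb E(Z_s^l)^p\le C_p\nu\quad(p>0),\qquad \mathbb E[Z^l_s;Z^l_s<\varepsilon h]\le C\nu\varepsilon h,\\
\mathbb P(Z_s^l\in I)\le C\nu\log(1/\varepsilon),\qquad \mathbb E\big[(h/Z^l_s)^{1/2};Z^l_s>h/\varepsilon\big]\le C\nu\sqrt\varepsilon.
\end{gathered} \tag{7}$$

Summing over $l$ shows that (7) also holds for a random index $l$.

We twice apply Itô's formula to $C^1$ functions whose second derivative in a variable $x$ is $O(x^{-1/2})$ at zero. This is justified by shifting $x$ to $x+\delta$ and letting $\delta\to0$.

### A.1 Local estimates

The first lemma is a one-step estimate of the kind used in [4].

***Lemma A1.*** *Let $Z,Z'$ solve (1) from $x\ge0$, with Brownian drivers that agree at time $h\le1$. For $p\ge1$,*

$$\|\sqrt{Z_h}\|_p\le C_p\sqrt{x+h},\qquad \Big\|\sup_{s\le h}|\sqrt{Z_s}-\sqrt x|\Big\|_p\le C_p\sqrt{h(1+x)},$$

$$\big\|\sqrt{Z_h}-\sqrt{Z_h'}\big\|_p\le C_p\frac{(h(1+x))^{3/2}}{x+h}.$$

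*Proof.* The Burkholder–Davis–Gundy inequality gives $\|\sup_{s\le h}Z_s\|_p\le C(x+h)$, and then

$$\Big\|\sup_{s\le h}|Z_s-x|\Big\|_p\le C\big(\sqrt{h(x+h)}+hx\big).$$

This proves the first bound, and the other two when $x\le h$. For $x>h$, division by $\sqrt x$ proves the second.

Let $D$ be the sum of the suprema in the second bound for $Z$ and $Z'$. If $D<\sqrt x/2$, the noise terms in (F4) cancel at time $h$, so $|\sqrt{Z_h}-\sqrt{Z'_h}|\le h(1+1/x)D$. Otherwise, this difference is at most $D\le4D^3/x$. The third bound follows. ∎

***Lemma A2.*** *Let $\bar Z^l$ solve (1) from zero with driver $\bar W^l$. For $l\ne l'$ and $1\le m\le K$,*

$$\mathbb P(\bar Z^l_{mh}\ge\varepsilon h,\ \bar Z^{l'}_{mh}\ge\varepsilon h)\le C\nu\varepsilon^2. \tag{8}$$

*Moreover,*

$$h\sum_{j<J}\mathbb P(Z^l_{t_j}\in I,\ Z^{l'}_{t_j}\in I)\le C\nu\varepsilon^2. \tag{9}$$

*Proof.* Let $q(d)$ be the conditional probability of $\{\bar Z^l_{mh}\ge\varepsilon h\}$ given the vector $d\in\mathbb R^m$ of grid increments. The left side of (8) is $\mathbb Eq(d)^2$.

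Increasing the increments by a fixed nonnegative vector adds a nonnegative drift to (1). By Girsanov's theorem, (F2) and Fubini's theorem, $q(d)\le q(d')$ for almost every pair $d\le d'$.

Take $d'$ to be the increments of an independent Brownian motion with drift $\kappa=2/\sqrt{\varepsilon h}$. The corresponding solution $Z'$ has generator $\mathcal L+\kappa\sqrt{2x}\,\partial_x$. This generator maps

$$f(x)=\int_0^xe^{-2\kappa\sqrt{2y}}dy$$

to $(\nu-x)f'(x)\le\nu$. Hence $\mathbb Ef(Z'_{mh})\le\nu Kh$. Since $f(\varepsilon h)\ge e^{-4\sqrt2}\varepsilon h$, we obtain $\mathbb Eq(d')\le C\nu\varepsilon^{-4}$.

Each of the events $\{\max_jd_j\le\sqrt{h/\varepsilon}\}$ and $\{\min_jd'_j\ge\sqrt{h/\varepsilon}\}$ fails with probability at most $Ke^{-1/(2\varepsilon)}$. On the first event, monotonicity therefore gives $q(d)\le2\mathbb Eq(d')$ for small $\nu$. Thus

$$\mathbb Eq(d)^2\le C\nu^2\varepsilon^{-8}+Ke^{-1/(2\varepsilon)}\le C\nu\varepsilon^2.$$

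For (9), consider the window $[t_{(j-K)_+},t_j]$. Suppose it contains no marked cell and each of $Z^l,Z^{l'}$ has a zero in it. By (F2), each then agrees at $t_j$ with the solution restarted from zero at the beginning of the window. This case is covered by (8). Windows containing a mark contribute at most $KS\nu^3$ to (9).

It remains to bound the probability that $Z^l$ has no zero in the window and $Z^l_{t_j}\le h/\varepsilon$. This requires $j>K$. The density of $Z^l_{t_{j-K}}$ is then at most $\beta_h^{-\nu}\le C$ times the stationary density. By (F2) and (F3), a solution from $x$ avoids zero for time $Kh$ with probability at most $C(x/(Kh))^{1-\nu}$. Reversibility bounds the required probability by

$$C\nu\int_0^{h/\varepsilon}\Big(\frac x{Kh}\Big)^{1-\nu}x^{\nu-1}dx\le\frac{C\nu}{\varepsilon K}\le C\nu\varepsilon^2.\qquad∎$$

### A.2 The maximum of the copies

Let $M_j=\max_lZ^l_{t_j}$, and let $l_j$ be the least maximizing index. For $t_j<s\le t_{j+1}$, put

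$$\hat Z_s=Z^{l_j}_s,\qquad p_s=\mathbb P(\hat Z_s\le h).$$

***Lemma A3.*** *Let $f(s,x)$, which may depend on $\nu$, be $C^1$ with bounded, piecewise continuous $\partial_x^2f$. Assume $f(0,0)=0$ and $|\partial_xf|\le C$. Assume also that $\partial_xf(s',x)-\partial_xf(s,0)\to0$ uniformly for $|s-s'|\le h$ and $x\le h/\nu^2$. Then*

$$\mathbb Ef(S,M_J)=\int_0^S\Big\{\mathbb E(\partial_s+\mathcal L)f(s,\hat Z_s)+(k-1)\nu\,p_s\,\partial_xf(s,0)\Big\}ds+o(\nu). \tag{10}$$

*Proof.* Put $\Xi_j=M_{j+1}-\hat Z_{t_{j+1}}\ge0$. By (F2),

$$\mathbb E_j\Xi_j\le\sum_{l\ne l_j}(Z^l_{t_j}+\nu h). \tag{11}$$

We estimate $\sum_j\mathbb E\Xi_j$ in three regions.

*Large states: $M_j>h/\varepsilon$.* The solution restarted from $M_j$ with driver $W^l$ dominates $Z^l$. Comparing it with $\hat Z$ by Lemma A1 and the Cauchy–Schwarz inequality gives

$$\mathbb E_j\Xi_j\le Ch\big(\sqrt{h/M_j}+\sqrt h\,M_j\big).$$

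By (7), this region contributes $O(\nu\sqrt\varepsilon)$.

*Intermediate states: $M_j\in I$.* Every other copy is below $\varepsilon h$ or lies in $I$. By (7), (9) and (11), the contribution is at most

$$C\big(\nu^2\log(1/\varepsilon)+\nu\varepsilon+\varepsilon^{-1}\nu\varepsilon^2\big)=O(\nu\varepsilon).$$

*Small states: $H_j=\{M_j<\varepsilon h\}$.* By (F1) and (8),

$$\mathbb E\min(\bar Z^l_h,\bar Z^{l'}_h)\le2\mathbb E[\bar Z_h^l;\bar Z_h^l\notin I]+C\frac h\varepsilon\nu\varepsilon^2\le C\nu\varepsilon h.$$

In an unmarked cell, compare with solutions restarted from zero and use $\max x_l\ge\sum x_l-\sum_{l<l'}\min(x_l,x_{l'})$. This gives

$$\mathbb E_j\Xi_j\ge(k-1)\nu\beta_h-M_j-C\nu\varepsilon h.$$

Combine this with (7), (11) and the bound on the number of marks to obtain

$$\sum_j\big|\mathbb E[\Xi_j;H_j]-(k-1)\nu h\,\mathbb P(H_j)\big|=O(\nu\varepsilon).$$

On $H_j$ we also have $\mathbb E_jM_{j+1}^2\le Ch^2$. The events $H_j\cap\{M_{j+1}>h/\nu^2\}$ therefore contribute only $O(\nu^2)$ to $\sum_j\mathbb E\Xi_j$.

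Next, $p_s=\mathbb P(H_j)+o(1)$ uniformly for $s$ in cell $j$. On $H_j$, Markov's inequality bounds the conditional probability of $\hat Z_s>h$ by $\varepsilon+\nu$. On $\{M_j>h/\varepsilon\}$, Lemma A1 bounds that of $\hat Z_s\le h$ by $C(\varepsilon+h)$. The intermediate region has probability $o(1)$ by (7).

Finally, apply Itô's formula to $f(s,\hat Z_s)$ in each cell. The change of leader at $t_{j+1}$ adds $\Xi_j\partial_xf(t_{j+1},x)$ for some $x\le M_{j+1}$. Summing and using the estimates above proves (10). ∎

***Lemma A4.*** *Put $m_k=k/(k-(k-1)u)$. For every $\lambda>0$,*

$$\mathbb E(1-e^{-\lambda M_J})=\nu\,m_k\log(1+\lambda\beta_S)+o(\nu).$$

*Proof.* Let $\lambda_s=\lambda e^{-(S-s)}/(1+\lambda\beta_{S-s})$. Then $\lambda_s'=\lambda_s+\lambda_s^2$ and $\int_0^S\lambda_sds=\log(1+\lambda\beta_S)$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=h^\nu-\min\{1,(h/x)^\nu\}$. Direct calculation gives, for $x\ne h$,

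$$x\psi''+\nu\psi'=\nu\big(h^\nu-\mathbf 1_{\{x\le h\}}\big),\qquad |\psi'(x)|\le\min\{1,\nu|\log x|\}.$$

Hence $|\psi|+x|\psi'|\le C\nu(\sqrt x+x^2)$. By (7), this has expectation $O(\nu^2)$ at $\hat Z_s$ and at $M_J$. Also, $|\psi'(x)-\psi'(0)|\le1-\nu^{2\nu}\to0$ for $x\le h/\nu^2$.

Apply (10) to $f=\lambda_s\psi(x)$ and divide by $\nu$:

$$\int_0^S\lambda_s\big\{u-p_s-(k-1)(1-u)p_s\big\}ds=o(1).$$

Consequently,

$$\int_0^S\lambda_sp_s\,ds=\frac{u}{k-(k-1)u}\int_0^S\lambda_s\,ds+o(1). \tag{12}$$

Now apply (10) to $f=1-e^{-\lambda_sx}$, for which $(\partial_s+\mathcal L)f=\nu\lambda_se^{-\lambda_sx}$. Since $\mathbb E\hat Z_s=O(\nu)$,

$$\mathbb E(1-e^{-\lambda M_J})=\nu\int_0^S\lambda_s\{1+(k-1)p_s\}ds+o(\nu).$$

Substituting (12) completes the proof. ∎

### A.3 The joint law

We next show that two copies that are both of order one are almost equal. For $x,x'\ge0$, let $y\le z$ be their ordered square roots, and set

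$$F(x,x')=y^2z^{-1/2}(z-y)^{3/4},\qquad F(0,0)=0.$$

Tanaka [6, Lemma 3.3] uses a different homogeneous function as a subsolution. Here $F$ serves as an approximate supersolution.

***Lemma A5.*** *For $l\ne l'$, $\ \mathbb EF(Z^l_S,Z^{l'}_S)\le C(\nu^2+h^{1/8})$.*

*Proof.* Two solutions with a common driver have the generator

$$\mathcal L_2=\tfrac14(\partial_y+\partial_z)^2-b(y)\partial_y-b(z)\partial_z.$$

For $0<y<z$, differentiation gives

$$\frac{4\mathcal L_2F}{F}=-\frac5{4yz}+\frac5{4z^2}+2\nu\Big(\frac2{y^2}-\frac1{2z^2}-\frac3{4yz}\Big)-\frac92\le\frac{4\nu}{y^2}.$$

Thus $\mathcal L_2F\le\nu\max(x,x')^{1/8}$. Apply Itô's formula in the variables $x,x'$, stopped before the solutions meet. After they meet, $F$ remains zero. By Fatou's lemma, $\mathbb EF$ increases under a common driver by at most $\nu\int\mathbb E\max(Z_s,Z_s')^{1/8}ds$.

In cell $j$, let $x$ be the larger of $Z^l_{t_j}$ and $Z^{l'}_{t_j}$. Replace the driver of that copy by the driver of the other. Let $z_1,z_2$ be its terminal square roots before and after the replacement. By (F2), the other terminal square root is at most $z_2$.

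As a function of the two square roots, $F$ is homogeneous of degree $9/4$ and is $3/4$-Hölder on the unit square. The replacement therefore changes $F$ by at most

$$C|z_1-z_2|^{3/4}(z_1+z_2)^{3/2}.$$

By Lemma A1, this has conditional mean at most $C(h(1+x))^{9/8}$. By (7), each cell thus increases $\mathbb EF$ by at most $C(\nu^2h+h^{9/8})$. Sum over the cells. ∎

***Lemma A6.*** *Let $\phi$ be continuous on $[0,\infty)^k$, with $|\phi(x)|\le C(|x|+|x|^2)$. Then*

$$\frac1\nu\mathbb E\phi(Z^1_S,\dots,Z^k_S)\to\int_0^\infty\!\!\int_0^1\mathbb E_p\phi(y\xi_1,\dots,y\xi_k)\,\mu_u(dp)\,\Lambda(dy), \tag{13}$$

*where $\Lambda(dy)=y^{-1}e^{-y/\beta_{S_\infty}}dy$ and, under $\mathbb E_p$, the $\xi_l$ are independent Bernoulli variables with mean $p$. In particular,*

$$\frac1{2\nu}\mathbb E(Z^1_S-Z^2_S)^2\to\beta_{S_\infty}^2\frac u{2-u}. \tag{14}$$

*Proof.* By (7), the measures $\nu^{-1}\operatorname{Law}(Z_S^1,\dots,Z_S^k)$ have bounded integrals of $|x|^{1/2}+|x|^3$. Every subsequence therefore has a further subsequence with a vague limit $Q$ on $[0,\infty)^k\setminus\{0\}$. Along it, the integrals of all admissible $\phi$ converge.

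Lemma A5 shows that $Q$ is carried by vectors $y\mathbf 1_E$ with $y>0$ and $\emptyset\ne E\subset\{1,\dots,k\}$. The proof of Lemma A4 applies to every nonempty subfamily $D$ of the copies. Since $\int(1-e^{-\lambda y})\Lambda(dy)=\log(1+\lambda\beta_{S_\infty})$, uniqueness of Laplace transforms gives

$$Q(E\cap D\ne\emptyset,\ y\in\cdot\,)=m_{|D|}\Lambda.$$

These identities determine $Q$ by inclusion–exclusion. The measure in (13) satisfies them, because

$$\int\{1-(1-p)^d\}\mu_u(dp)=\frac{(1+\alpha)d}{\alpha+d}=m_d.$$

This proves (13). For (14), use $\int y^2\Lambda(dy)=\beta_{S_\infty}^2$ and $\int p(1-p)\mu_u(dp)=m_2-m_1=u/(2-u)$. ∎

## Appendix B. Proofs of Propositions 1 and 2

We first separate the initial value and the jumps from the source term. Let $\tilde Z$ be a rescaled factor, and let $Z$ solve (1) from zero with the same driver.

***Lemma B1.*** *Let $\nu\to0$ and $S\to S_\infty\in(0,\infty)$, and take uniform grids with mesh tending to zero. There is a function $\widehat U$ of the initial value, the jumps and the grid values such that*

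$$\mathbb E|\tilde Z_S-Z_S-\widehat U|^p=o(\nu),\qquad p=1,2.$$

*Proof.* The affine transform formula (see [2, (5)]) gives the stationary Laplace exponent

$$-\log\mathbb Ee^{-\lambda\tilde Z_0}=\nu\int_0^\lambda\frac{q+\int(1-e^{-qz})\bar v(dz)}{q(1+q)}\,dq.$$

Thus $\tilde Z_0$ is infinitely divisible, with no drift and with Lévy measure $\nu\Lambda_0$. Here $\Lambda_0$ is fixed and has finite moments of all positive integer orders. In particular, $\mathbb E\tilde Z_S^p\le C\nu$ for $p=1,2,3$.

We may therefore realize the initial value and the jumps as the atoms $(s,z)$ of a Poisson process with intensity $\nu\Theta$, where $\Theta=\delta_0\otimes\Lambda_0+ds\otimes\bar v$ on $0\le s\le S_\infty+1$. Let $\Sigma$ be the sum of their sizes. Put $\vartheta(\delta)=\int z\mathbf 1_{\{z\le\delta\}}d\Theta$, which tends to zero with $\delta$.

Let $U$ solve the equation of $\tilde Z$, with the same initial value and jumps, but with the drift term $\nu$ deleted. By (F2), $Z\le\tilde Z$ and $U\le\tilde Z$. Hence $|\tilde Z-Z-U|$ is bounded both by $(\tilde Z-Z)+U$ and by $(\tilde Z-U)+Z$. Given the atoms, these have means at most $2\Sigma$ and $2\nu$. Therefore

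$$\mathbb E|\tilde Z_S-Z_S-U_S|\le2\mathbb E\min(\Sigma,\nu)\le2\nu\vartheta(\delta)+2\nu^2\Theta(z>\delta).$$

Since $\delta$ is arbitrary, the left side is $o(\nu)$.

Let $\widehat U$ be the conditional mean of $U_S$ given the initial value, the jumps and the grid values. To estimate $\mathbb E|U_S-\widehat U|$, delete the atoms of size at most $\delta$, at a cost of at most $2\nu\vartheta(\delta)$. The event that two or more atoms remain contributes $O(\nu^2)$. If exactly one atom $(s,z)$ remains, the solution is a functional of $W$ that does not depend on $\nu$ and is $L^1$-continuous in $S$. Its $L^1$ distance from its conditional mean is at most $2z$ and tends to zero with the mesh. By dominated convergence under $\Theta$, this case contributes $o(\nu)$.

This proves the claim for $p=1$. All third moments involved are $O(\nu)$, so the Cauchy–Schwarz inequality gives $p=2$. ∎

Each factor has mean and variance at most $C\nu_i$, and $(\rho_n)$ is tight on $(0,\infty)$. Factors with $r_i$ outside a large compact set are therefore uniformly negligible. For the others, an error term is $o(\nu_i)$ uniformly if it is so along every subsequence on which $r_i$ and $N^{-\nu_i}$ converge. We use both reductions below.

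**Lower bound in Proposition 1.** Fix a forward method and $\delta>0$. Give factor $i$ a uniform grid with $J_i=\lceil Ne^{\delta/\nu_i}\rceil$ cells. Mark a cell if the method evaluates $B^{(i)}$ in its interior. For small $\nu_i$, the expected number of marks is at most $N\le\nu_i^3J_i$.

These marks satisfy the measurability assumption of Appendix A. Include the free data and all other Brownian motions in $\mathcal F_0$, and run the method until it first requests factor $i$ beyond $t_j$ or stops. The requested time is $\mathcal F_j$-measurable. Since the method is forward, cell $j$ is marked exactly when this time lies in it.

Let $\mathcal H$ be generated by the free data, all grid values, the set of marked cells and the bridges in those cells. The output is $\mathcal H$-measurable. For a fixed set $D$ of cells, the event that $D$ is the marked set depends only on the free data, the grid values and the bridges in $D$. To see this, run the method until it stops or requests the interior of a cell outside $D$.

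Given $\mathcal H$, the unmarked bridges are therefore independent, with their original laws. The factors are conditionally independent, and so

$$\mathbb E(Y_T-\widehat Y)^2\ge\frac{\sigma^4}4\sum_i\mathbb E\operatorname{Var}(\tilde Z^{(i)}_{r_iT}\mid\mathcal H).$$

For each factor, the copies $Z^1,Z^2$ of Appendix A are conditionally independent and identically distributed given $\mathcal H$. Lemma B1 and (14) give

$$\mathbb E\operatorname{Var}(\tilde Z^{(i)}_{r_iT}\mid\mathcal H)\ge\nu_i\Big(\beta_{r_iT}^2\frac{u_i}{2-u_i}-o(1)\Big),\qquad u_i=e^{-\delta}N^{-\nu_i}.$$

Along subsequences with $u_i\to0$, this inequality is trivial. Sum over $i$ and let $\delta\to0$.

**Upper bound in Proposition 1.** Use the stated grid, with no marks. The error of the conditional mean is the sum of the mean conditional variances of the factors. By Lemma B1, we may replace $\tilde Z$ by $Z$. Suppose $N^{-\nu_i}\to u$.

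- If $0<u<1$, apply (14).
- If $u=1$, use $\operatorname{Var}Z_S=\nu\beta_S^2$.
- If $u=0$, apply (14) to coarser dyadic grids with $h^\nu\to u'>0$, and let $u'\to0$.

In each case the mean conditional variance is at most $\nu_i(\beta_{r_iT}^2\,u/(2-u)+o(1))$. This proves (4). ∎

**Proof of Proposition 2.** Put $\widehat Y=\frac{\sigma^2}2\sum_i\widehat U^{(i)}$. By Lemma B1, $Y_T-\widehat Y$ differs from $\frac{\sigma^2}2\sum_iZ^{(i)}_{r_iT}$ by $o(1)$ in $L^1$.

Take $k$ conditionally independent copies of $\sum_iZ^{(i)}_{r_iT}$ given $\mathcal G$. Their joint Laplace transform is a product over $i$. By (13), it converges to

$$\exp\Big(-\int\Big\{1-\prod_{l=1}^k(1-p+pe^{-\lambda_ly})\Big\}\,\mu_{u(r)}(dp)\,\frac{e^{-y/\beta_{rT}}}y\,dy\,\rho(dr)\Big).$$

This is the joint Laplace transform of $k$ conditionally independent copies of $\sum_jy_j\xi_j$ given $\Pi$. Convergence in law of conditionally i.i.d. sequences is equivalent to convergence in law of their directing random measures [10, Chapter 3]. The assertion follows. ∎

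## Appendix C. Proof of Proposition 3

Put $\ell=\log(1/\eta)$. We first show that every lift with memory error at most $\eta$ satisfies

$$\ell\,\nu_i\le\pi^2w(r_i)+o(1), \tag{15}$$

uniformly in $i$ and in the lift. The argument uses a band-limited test function, a classical device of Tauberian remainder theory [11].

Let $\mathfrak m$ be the image of $\rho_n-\rho$ under $r\mapsto\log r$. Put $\Omega=\frac2\pi(\ell-\sqrt\ell)$ and

$$H(x)=e^{-e^x}-e^{-e^{x+1/\Omega}},\qquad \phi(x)=\Big(\frac{\sin(\Omega x/2)}{\Omega x/2}\Big)^2.$$

By (3), $|\int H(x-z)\,\mathfrak m(dx)|\le2\eta$ for all $z$. With $\hat f(\xi)=\int f(x)e^{\mathrm i\xi x}dx$,

$$\hat H(\xi)=\Gamma(1+\mathrm i\xi)\frac{1-e^{-\mathrm i\xi/\Omega}}{\mathrm i\xi},\qquad \hat\phi(\xi)=\frac{2\pi}\Omega\Big(1-\frac{|\xi|}\Omega\Big)_+.$$

We have $|\Gamma(1+\mathrm i\xi)|^{-1}\le e^{\pi|\xi|/2}$ and $|(\Gamma'/\Gamma)(1+\mathrm i\xi)|\le C(1+|\xi|)$. Hence $\hat\chi=\hat\phi/\hat H$ is Lipschitz, is supported in $[-\Omega,\Omega]$, and satisfies $|\hat\chi|+|\hat\chi'|\le C\Omega e^{\pi\Omega/2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

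$$\|\chi\|_1\le C(\|\hat\chi\|_2+\|\hat\chi'\|_2)\le C\Omega^{3/2}e^{\pi\Omega/2}.$$

Since $\phi=H*\chi$,

$$\Big|\int\phi(x-z)\,\mathfrak m(dx)\Big|\le2\eta\|\chi\|_1\le C\ell^{3/2}e^{-\sqrt\ell}=o(1/\ell).$$

Take $z=\log r_i$. We have $\phi\ge0$ and $\phi(0)=1$, and $x\mapsto w(e^x)$ is bounded and uniformly continuous. Therefore

$$\nu_i\le\int\phi(x-z)w(e^x)\,dx+o(1/\ell)=\frac{2\pi}\Omega\big(w(r_i)+o(1)\big).$$

This proves (15). Substituting it into (4) with $\log N=\gamma\ell$, and using $\rho_n\to\rho$, proves the lower bound in (5).

For the upper bound, use the trapezoidal rule in $\log r$, as in [12]. Set

$$\tau=\frac{\pi^2}{\ell+\sqrt\ell},\qquad r_j=e^{j\tau},\qquad c_j=\tau r_jg(r_j),\qquad j\in\mathbb Z,$$

so that $\nu_j=\tau w(r_j)$. With $z_m=\omega-1+2\pi\mathrm im/\tau$, Poisson summation gives

$$\sum_j\nu_je^{-r_jt}=\frac{A}{\theta^{\omega-1}\Gamma(\omega-1)}\sum_{m\in\mathbb Z}\Gamma(z_m)\,(t+1/\theta)^{-z_m}.$$

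The term $m=0$ equals $\int e^{-rt}\rho(dr)$. By Stirling's formula, the other terms total $O(\tau^{-\omega}e^{-\pi^2/\tau})=o(\eta)$, uniformly in $t\ge0$.

Since $w(e^x)\le Ce^{-(\omega-1)|x|}$, discarding the indices with $|j|\tau>2\ell/(\omega-1)$ costs $O(\eta^2)$. For small $\eta$, the resulting lift has memory error at most $\eta$ and $O(\ell^2)$ factors. It satisfies $\ell\nu_j=\pi^2w(r_j)+o(1)$ uniformly, so (4) converges to $\mathcal E(\gamma)$. ∎

## Appendix D. Proof of Proposition 4

***Lemma D1.*** *Let $\nu\to0$ and $S\to S_\infty\in(0,\infty)$, and fix $y>0$. There is a test that uses at most $\lceil\nu^{-10}\rceil+1$ adaptively chosen values of $W$ and decides whether $Z_S>y$ with error probability $o(\nu)$.*

*Proof.* The first step is a pathwise form of the classical duality between reflection and absorption [13].

*Step 1: time reversal.* Put $V_s=(W_{S-s}-W_S)/\sqrt2$, and extend $V$ independently beyond $S$. Let $R$ solve

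$$dR=b(R)\,ds+dV,\qquad R_0=\sqrt y, \tag{16}$$

until its first zero $\zeta$. By Itô's formula, $e^{-s}R_s^2$ is the process in (F3) with $\alpha=1-\nu$, run with the clock $\beta_s$. Thus

$$\mathbb P(\zeta\le s)=\mathbb P(\beta_sG_\nu>y)=\mathbb P(Z_s>y). \tag{17}$$

If $Z_S>y$, then by (F4) the path $\sqrt{Z_{S-s}}$ solves the same integral equation as $R$, from a larger value. It reaches zero by time $S$, so $\zeta\le S$. By (17), the events $\{Z_S>y\}$ and $\{\zeta\le S\}$ agree almost surely.

*Step 2: the test.* Put $m=\lceil\nu^{-10}\rceil$, $\tau=\nu^{27/4}$, $s_0=0$ and $x_0=\sqrt y$. For $j<m$, define

$$\Delta_j=\min\{\tau x_j^2,\ \tau,\ S-s_j\},\qquad s_{j+1}=s_j+\Delta_j,$$

$$x_{j+1}=\max\{x_j/2,\ x_j+b(x_j)\Delta_j+V_{s_{j+1}}-V_{s_j}\}.$$

The test answers "$Z_S>y$" if $s_m<S$.

*Step 3: accumulated error.* For $S'\in\{S,S+\nu\}$, let $E_j(S')$ be the event that the exact solution of (16) restarted at $(s_j,x_j)$ reaches zero by time $S'$.

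Let $D$ be the supremum of $|V_s-V_{s_j}|$ over step $j$. Its conditional mean is at most $C\sqrt\tau x_j$, and $D\le x_j/8$ except with probability $Ce^{-c/\tau}$. When $D\le x_j/8$ and $\nu$ is small, the exact solution stays in $[x_j/2,2x_j]$ and the truncation in the scheme is inactive. The exact terminal value then differs from $x_{j+1}$ by at most $C\tau(D+\tau x_j)$.

Solutions started at the same time from $x$ and $x'$ are ordered. By (17) and (F1), the probability that exactly one of them reaches zero by a given time is at most $C\nu|\log(x/x')|$. The strong Markov property at each $s_{j+1}$ now gives

$$\mathbb P\big(E_0(S')\,\triangle\,E_m(S')\big)\le Cm(\nu\tau^{3/2}+e^{-c/\tau})=o(\nu).$$

*Step 4: the stopping rule.* Put $d_j=\Delta_j/x_j^2$. We use the expansion $\log\max(1/2,1+x)=x-x^2/2+O(|x|^3)$, valid on $\mathbb R$. It shows that $\log(x_{j+1}/x_j)$ has conditional variance at most $C\tau$ and conditional mean

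$$-\nu d_j/2+\Delta_j/2+O(\tau^{3/2}).$$

If $s_m<S$, then $\sum_jd_j\ge m\tau-S$. By Chebyshev's inequality, the martingale part of $\log x_m$ exceeds $\nu m\tau/4$ with probability at most $C/(\nu^2m\tau)=o(\nu)$. Outside this event, $s_m<S$ implies $\log x_m\le C-\nu^{-9/4}/4$. By (17), a solution from such a value survives for time $\nu$ with probability at most $C(x_m^2/\beta_\nu)^\nu=o(\nu)$.

Consequently, up to events of probability $o(\nu)$,

$$\{\zeta\le S\}=E_m(S)\subset\{s_m<S\}\subset E_m(S+\nu)=\{\zeta\le S+\nu\}.$$

By (17), $\mathbb P(S<\zeta\le S+\nu)=O(\nu^2)$. This proves the lemma. ∎

To prove Proposition 4, fix $\delta$ with $1/\delta\in\mathbb N$. Choose a compact set of speeds whose complement has $\rho_n$-mass at most $\delta$. Replace a factor by its mean if its speed lies outside this set or if $\nu_i<n^{-21/20}$. These factors contribute at most $C\delta+o(1)$ to the mean square error.

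For each remaining factor,

$$\mathbb E\Big(Z_S-\delta\sum_{l=1}^{\delta^{-2}}\mathbf 1_{\{Z_S>l\delta\}}\Big)^2\le\delta\,\mathbb E(Z_S+Z_S^3)\le C\delta\nu_i.$$

Replace the indicators by the tests of Lemma D1, and add the variable $\widehat U$ of Lemma B1 for a grid with $n$ cells. This approximates $\tilde Z_S$ with mean square error at most $(C\delta+o(1))\nu_i$. For large $n$, it uses at most $\delta^{-2}(n^{21/2}+2)+n\le n^{11}$ evaluations.

Add a constant to each estimate to make it unbiased. The errors of different factors are independent, so the total mean square error is at most $C\delta+o(1)$. Letting $\delta\to0$ sufficiently slowly completes the proof. ∎
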